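# Optimistic Reinforcement Learning: from Stale Values to Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly an optimistic algorithm must forget old value estimates in order to explore a discounted Markov decision process efficiently. Consider $S$ states, $A$ actions and horizon $h=1/(1-\gamma)$. We show that an algorithm whose estimates lag by a $\theta$ fraction of their samples has sample complexity $\tilde\Omega(\theta SAh^5/\epsilon^2)$ at some accuracy $\epsilon$ in every window of polynomial width, whatever its bonus and its memory. A model-free algorithm matches this bound for small $\epsilon$. The minimax rate therefore requires $\theta=\tilde O(h^{-2})$, whereas regret minimization uses $\theta\approx h^{-1}$. We also determine the sample complexity of multi-stage $Q$-learning with Hoeffding bonuses. The exponent $5.5$ of Zhang, Zhou and Ji is exact for their algorithm, and the best exponent with $K$ types of stages is exactly $5+1/(2^K-1)$.

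## 1 Introduction

In PAC reinforcement learning (RL), an agent follows one infinite trajectory in an unknown discounted Markov decision process (MDP). Its sample complexity $\mathcal N(\epsilon)$ is the number of steps at which its policy is more than $\epsilon$ below optimal [7]. With $h=1/(1-\gamma)$, Lattimore and Hutter [8] proved the minimax lower bound $\Omega(SAh^3/\epsilon^2)$.

Among model-free algorithms, Delayed $Q$-learning [14] achieves $\tilde O(SAh^8/\epsilon^4)$, and Dong et al. [4] improved this to $\tilde O(SAh^7/\epsilon^2)$. Zhang, Zhou and Ji [16] obtained $\tilde O(SAh^{5.5}/\epsilon^2)$ with UCB-MultiStage. Their variance-reduced UCB-MultiStage-Advantage reaches the minimax rate for small $\epsilon$.

The algorithmic novelty of [16] is the *multi-stage update rule*. Algorithms for regret minimization base an estimate on roughly the latest $1/h$ fraction of its samples [5, 6, 15]. The multi-stage rule adds a second schedule of updates whose stages are $B$ times shorter, with $B\approx\sqrt h$ in UCB-MultiStage and $B\approx h^3$ in UCB-MultiStage-Advantage. These choices come from balancing terms in an upper bound. They leave open whether faster updates are needed at all, and whether the exponent $5.5$ belongs to the algorithm or only to its analysis.

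### 1.1 Our Results

Informally, an algorithm has *inertia* $\theta$ if at least half the weight of each estimate lies outside the latest $\theta$ fraction of its samples. It is *reliable* if its estimates are optimistic and eventually accurate. Section 2 gives the definitions.

**Theorem 1.** *Let $1000\le h\le S\le 2^{h/8}$, $A\ge2$, $0<\epsilon_0\le1$ and $0<p\le 1/(100h)$. Consider a monotone algorithm with inertia $\theta$ that is $(\zeta,p)$-reliable for some $\zeta\le\epsilon_0/h^4$. Suppose that on every MDP, with probability at least $1-p$,*

$$\mathcal N(\epsilon)\le \mathcal C/\epsilon^2\qquad\text{for all }\epsilon\in[\epsilon_0/h^3,\epsilon_0].\tag{1}$$

*Then $\mathcal C=\Omega(\theta SAh^5/\ln h)$.*

*Conversely, let $\epsilon_0\le(S^2Ah^8)^{-1}$. For every integer $1\le B\le h$, an algorithm with $O(SA)$ space and inertia $\theta=\Theta(1/(hB))$ meets these hypotheses with $\mathcal C=\tilde O(\theta SAh^5\ln(1/p))$.*

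Both update rules of [16] have inertia $\tilde\Omega(1/(hB))$ for every nonnegative bonus. Without short stages, a guarantee of this kind therefore costs $h^4$, even with variance reduction. For the minimax rate, $B=\tilde\Omega(h)$ is necessary and $B=\lfloor h\rfloor$ suffices.

We prove Theorem 1 in Appendix D. The main text treats Hoeffding bonuses, for which we obtain the answer at each fixed $\epsilon$. Let $\mathrm{MS}(B_1,\dots,B_K)$ run $K$ schedules in parallel, with stages shortened by integer factors $1=B_1\le\dots\le B_K$ (Section 4). Put $B_{K+1}=\infty$ and

$$\Lambda=\max_{1\le k\le K}\frac{\min\{\sqrt{B_{k+1}},\,h\}}{B_k}.$$

**Theorem 2.** *Let $1000\le h\le S$, $A\ge2$ and $0<\epsilon\le h/40$.*

*(a) For all parameters $H\ge2h$, $\iota\ge1$ and $N_0\ge S^2AH^5\iota/\epsilon^2$, there is an MDP on which $\mathrm{MS}(B_1,\dots,B_K)$ has $\mathcal N(\epsilon)=\Omega(SAh^5\Lambda\iota/\epsilon^2)$ with probability at least $0.99$.*

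*(b) If $B_K\le H$ and the parameters are the standard ones of Section 4, then on every MDP, $\mathcal N(\epsilon)=\tilde O(KSAh^5\Lambda\ln(1/p)/\epsilon^2)$ with probability at least $1-p$, for $p\le 1/2$.*

*(c) Always $\Lambda\ge h^{1/(2^K-1)}$. The choice $B_k=\lceil h^{(2^k-2)/(2^K-1)}\rceil$ attains this within a factor $2$.*

Part (a) covers UCB-MultiStage with the parameters of [16], so no analysis of that algorithm can improve the exponent $5.5$. For two schedules, $\Lambda=\max\{\sqrt B,h/B\}$ when $B\le h^2$. The best choice is $B\approx h^{2/3}$, with exponent $16/3$. One schedule gives exponent $6$. About $\log_2\log_2h$ schedules give exponent $5$, and no number of schedules gives less.

These are lower bounds for classes of algorithms, and the hard MDPs use extremely small transition probabilities. Theorem 1 concerns guarantees over a window of accuracies, a weak form of uniform PAC [2]. It does not constrain an algorithm that promises only one accuracy.

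### 1.2 Additional Related Works

Singh and Yee [13] bounded the loss of a greedy policy by $O(h)$ times the value error. The closest example to ours is due to Chen, Lu and Zhang [1, Example 1]. There, one iterate of exact optimistic value iteration on a chain prefers a self-loop and suffers this amplification. Our constructions make the amplification persist, and recur at many states, along the trajectory of an online learner.

Algorithm-dependent lower bounds are known for Delayed $Q$-learning [4], synchronous $Q$-learning [9], and the gap-dependent regret of optimistic methods [12]. For the algorithms of [16], we know of no earlier lower bound beyond the minimax one. Exponents depending on $2^K$ also arise in batched bandits [11].

The bandit component in Appendix D is adapted from [3, 8]. Our upper bounds refine the clipped pseudo-regret argument of [16], and use clipping as in [12] and reference values as in [15].

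## 2 Preliminaries

Rewards are deterministic and lie in $[0,1]$. We write $P_{s,a}f$ for the expectation of $f$ at the next state, $\sigma^2(s,a)$ for the variance of $V^*$ there, and $x_+=\max\{x,0\}$. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors in the parameters.

At time $t$ the agent holds a stationary deterministic policy $\pi_t$ and plays $a_t=\pi_t(s_t)$. Following [16], step $t$ is an *$\epsilon$-mistake* if $V^*(s_t)-V^{\pi_t}(s_t)>\epsilon$, and $\mathcal N(\epsilon)$ counts these steps.

**Definition 1 (monotone algorithm).** The algorithm keeps a table $Q_t$, with $Q_1\equiv h$ and $V_t(s)=\max_aQ_t(s,a)$. The policy $\pi_t$ is greedy, with ties broken in a fixed order. Step $t$ may lower the entry $(s_t,a_t)$ and changes no other entry. The new value may be any randomized function of the entire history and the reward function.

**Definition 2 (inertia).** Suppose $(s,a)$ leads deterministically to $s'$. Let $z_i=r(s,a)+\gamma V_t(s')$, where $t$ is the time of the $i$-th visit to $(s,a)$. A monotone algorithm has inertia $\theta\in(0,1)$ if, for every such pair and after any number $n\ge1$ of visits,

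$$Q(s,a)\ge\tfrac12\big(z_{\lceil(1-\theta)n\rceil}+z_n\big).$$

The $z_i$ are nonincreasing, so inertia implies

$$Q_t(s,a)\ge r(s,a)+\gamma V_t(s').\tag{2}$$

**Definition 3 (reliability).** The algorithm is $(\zeta,p)$-reliable if, on every MDP, the following hold with probability at least $1-p$:

- $Q_t\ge Q^*$ for all $t$;
- $\lim_tQ_t(s,a)\le Q^*(s,a)+\zeta$ for every pair visited infinitely often.

If $\zeta>0$, we also require that an entry is *frozen*, meaning never changed again, after some fixed number of visits.

The case $\zeta=0$ describes algorithms that keep learning. The case $\zeta>0$ describes algorithms with a stopping rule, as in [16].

## 3 Technical Overview

**A Stale Value Creates a Loop.** Suppose a state $\mathsf x$ leads to $\mathsf y$, where the agent can exit or go back to $\mathsf x$ at cost $g\approx\epsilon/h$. Looping forever loses about $\epsilon$. If the estimated value of the exit falls while $\mathsf x$ is unvisited, going back becomes greedy. It stays greedy until the estimate at $\mathsf x$ catches up. After $N$ earlier visits, this takes $\theta N$ further visits.

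We connect about $h$ such pairs in a ladder, so that one pass raises the visit count of every rung. Below the ladder lies a bandit problem whose optimistic value must remain $g$ too high for $N\approx SAh^2/g^2$ passes. Correcting the rungs one at a time then costs $h\theta N\approx\theta SAh^5/\epsilon^2$ mistakes.

**Scheduling Visits on One Trajectory.** The MDP has no clock with which to order these events. We make the top entrance a suboptimal action, so the agent eventually closes it itself. The side entrances have widely separated probabilities, so they are discovered from the bottom up.

**The Role of Several Schedules.** With Hoeffding bonuses, value errors after $n$ visits can be as large as $\sqrt{h^5/n}$. Take $n\approx h^3B_{k+1}/g^2$. The bonus of schedule $k+1$ then exceeds $g$, so this schedule and all faster ones cannot detect the cost of the loop. Schedule $k$ removes only $O(g)$ of the error per stage. It needs $h/\sqrt{B_{k+1}}$ stages of length $n/(hB_k)$, which gives the $k$-th term of $\Lambda$.

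## 4 The Multi-Stage Algorithms

The parameters are integers $H\ge2h$ and $N_0\ge H^3$, and a real $\iota\ge1$.

**The stages.** Let $d_1=H$ and $d_{j+1}=\lfloor(1+1/H)d_j\rfloor$. Schedule $k$ divides the visits to each pair into consecutive stages, the $j$-th of length $d_{\lceil j/B_k\rceil}$. A stage triggers an update only if at most $N_0$ visits precede it. Let $J$ be the number of these stages per pair, over all schedules.

> **Algorithm 1: $\mathrm{MS}(B_1,\dots,B_K)$.** Start with $Q\equiv h$ and act greedily, breaking ties in a fixed order. When a stage of $(s,a)$ of length $m$ triggers an update, set
> $$Q(s,a)\leftarrow\min\big\{Q(s,a),\ r(s,a)+\gamma\operatorname{avg}_lV_l(s_{l+1})+b\big\},\qquad b=2H\sqrt{\iota/m},$$
> where $l$ ranges over the times of the stage.

UCB-MultiStage is $\mathrm{MS}(1,\sqrt H)$, with parameters rounded to integers. Its type-II stages form schedule 1 and its type-I stages form schedule 2. Its truncation of $b$ at $h$ has no effect.

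**The standard parameters.** For upper bounds we use

$$H=\lceil2h\rceil,\qquad \iota=C\ln\frac{KSAH^2}{\epsilon p},\qquad N_0=\lceil CS^2AH^7\iota/\epsilon^2\rceil,$$

where $C$ is a large universal constant.

**Lemma 3.**

*(a) A stage of schedule $k$ containing visit $n$ has length $m$ with $\frac n{3HB_k}\le m\le H+\frac n{HB_k}$. The next stage has length at most $(1+1/H)m$.*

*(b) If the stage ends at visit $n$, then $b^2\le12H^3B_k\iota/n$. If also $b<1$, then $b^2\ge2H^3B_k\iota/n$.*

*(c) For $0<x\le1$, let $n(x)$ be the first visit ending a stage with $b<x$. Then $2H^3\iota/x^2<n(x)\le24H^3\iota/x^2$.*

*(d) An entry is frozen after $2N_0$ visits, and $J=O(KHB_K\ln N_0)$.*

## 5 Analysis of Sample Complexity

We now prove Theorem 2. The proofs of Lemmas 3–10 are in Appendix C.

### 5.1 The Hard MDP

Fix an index $k$ attaining $\Lambda$, and set

$$R=\max\Big\{1,\frac{\min\{\sqrt{B_{k+1}},h\}}{1000}\Big\},\qquad B_*=\max\{B_i:B_i<100R^2\}.$$

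If $R>1$, then $B_*\le B_k$. If $R=1$, then $\Lambda\le1000$ and $B_*<100$. In both cases,

$$1\le R\le h/1000,\qquad R/B_*\ge10^{-5}\Lambda.\tag{3}$$

For a small universal constant $c_0\le1/8$, define

$$g=\frac{4\epsilon}h,\quad\kappa=\frac gR,\quad n_*=n(\kappa),\quad\Delta=\sqrt{\frac{96H^3\iota}{An_*}},\quad T=\frac{c_0SAh^5\Lambda\iota}{\epsilon^2}.$$

We have $\kappa\le g\le1/10$ and $\Lambda\le h\le S$. Lemma 3(c) and the assumption on $N_0$ give

$$\Delta<\tfrac12,\qquad n_*>\frac{H^3h^2R^2\iota}{8\epsilon^2},\qquad N_0\ge\max\{100An_*,8T\}.\tag{4}$$

Let $L=\lfloor h/4\rfloor$. The MDP starts at a hub $\mathsf o$ and contains $\lfloor(S-1)/(2L+1)\rfloor$ disjoint ladders. Any remaining states are unreachable. A ladder consists of a gate $\mathsf f$ and rungs $(\mathsf x_j,\mathsf y_j)$ for $1\le j\le L$. We put $\mathsf x_0=\mathsf o$. The *cost* of an action is one minus its reward.

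| State | Action | Cost | Next state |
|---|---|---|---|
| $\mathsf f$ | go | $1/2+\Delta$ | $\mathsf x_L$ |
| $\mathsf f$ | any other | $1/2$ | $\mathsf o$ |
| $\mathsf x_j$ | any | $\kappa$ | $\mathsf y_j$ |
| $\mathsf y_j$ | back | $g$ | $\mathsf x_j$ |
| $\mathsf y_j$ | any other (exit) | $0$ | $\mathsf x_{j-1}$ |
| $\mathsf o$ | any | $0$ | a jump with probability $q$, otherwise $\mathsf o$ |

Jump destinations are independent draws from a distribution $\mu$, and $q\le\epsilon/(2h^2)$.

If back is greedy at $\mathsf y_j$, the greedy policy has discounted cost $(g+\gamma\kappa)/(1-\gamma^2)$ there. Descending the ladder costs at most $\gamma\kappa/(1-\gamma^2)+qh^2$. Since $g/(1-\gamma^2)>2\epsilon$, *every back move is an $\epsilon$-mistake*.

We use the *deficits* $D(s,a)=h-Q(s,a)$ and $D(s)=\min_aD(s,a)$. They start at zero, and an update reads

$$D(s,a)\leftarrow\max\{D(s,a),\ \mathrm{cost}(s,a)+\gamma\operatorname{avg}_lD_l(s_{l+1})-b\}.\tag{5}$$

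List the states ladder by ladder, each ladder in the order $\mathsf f,\mathsf y_1,\mathsf x_1,\dots,\mathsf y_L,\mathsf x_L$.

**Lemma 4.** *One can choose $\mu$, $q>0$ and an integer $\bar N$ so that both of the following hold with probability at least $0.99$.*

1. *Among the first $\bar N$ jump destinations, every listed state appears $2AN_0+1$ times before any later state appears.*
2. *$D(\mathsf o)=0$ until jump $\bar N+1$.*

The *phase* of a listed state runs from the first jump to it until the first jump to the next listed state. The last phase ends at jump $\bar N+1$.

### 5.2 Counting the Back Moves

In this subsection we assume the event of Lemma 4 and, for contradiction, that the run has fewer than $T$ back moves. Every excursion then returns to the hub, so almost surely all phases are completed. The following lemmas hold in each ladder.

The gate's phase builds up visit counts while the deficits stay small.

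**Lemma 5.** *Go is never used after the gate's phase. At the end of that phase, each rung state has fewer than $An_*$ visits. Moreover, each $\mathsf x_j$ has at least $A/384$ actions with deficit at most $\kappa$ and visit count in $[n_*/384,n_*]$.*

Call these actions *heavy*. The later phases force their deficits up.

**Lemma 6.** *For $j>L/2$, at the end of the phase of $\mathsf y_j$, every action at $\mathsf x_j$ has deficit at least $h\kappa/40-g$.*

The loop makes this increase slow.

**Lemma 7.** *After the gate's phase, a heavy action needs $\Omega(hn_*/(RHB_*))$ further visits to reach deficit $h\kappa/40-g$.*

### 5.3 Bounding the Clipped Pseudo-Regret

Now consider an arbitrary MDP. Let step $t$ be the $n_t$-th visit to $(s_t,a_t)$, and write $P_t=P_{s_t,a_t}$. The step is *active* if $n_t\le N_0$, and *regular* if $H<n_t\le N_0$. Define

$$\delta_t=(Q_t-Q^*)(s_t,a_t),\qquad v_t=(V_t-V^*)(s_t)\le\delta_t,$$

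$$\phi_t=V_t(s_t)-r(s_t,a_t)-\gamma P_tV_t,\qquad G_t=\gamma P_t(V_t-V^*).$$

Thus $\delta_t=\phi_t+G_t$. For a regular step, let $\mathcal I_t^k$ be the set of times in the pair's last completed stage of schedule $k$, and put $G^{(k)}_t=G_{\min\mathcal I_t^k}$. Let $F(x)$ be the number of active steps with $\delta_t>x$.

Let $E_1$ be the event that, in every stage triggering an update,

$$|\operatorname{avg}_l(f_l(s_{l+1})-P_lf_l)|\le b\qquad\text{for both }f_l=V_l\text{ and }f_l=V^*.$$

By Lemma 11(a), $E_1$ fails with probability at most $4SAJe^{-2\iota}$. On $E_1$, every value proposed by Algorithm 1 is at least $r+\gamma\operatorname{avg}_lP_{s,a}V_l$. Since $V_t$ is nonincreasing,

$$Q_t(s,a)\ge r(s,a)+\gamma P_{s,a}V_t\qquad\text{for all }t,s,a.\tag{6}$$

Iterating the Bellman operator gives $Q_t\ge Q^*$. In particular, $\phi_t\ge0$ and $G_t\ge0$.

The next lemma is a version of the reduction in [16] with a variance-dependent threshold. Set

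$$\eta=\frac\epsilon{16h},\qquad\eta_t=\frac{\epsilon\,(h+\sigma^2(s_t,a_t))}{16h^2}\ge\eta,\qquad\Phi=\sum_t(\phi_t-\eta_t)_+.$$

**Lemma 8.** *Let $H'=\lceil h\ln(4h/\epsilon)\rceil$. Except with probability $H'e^{-\iota}$, the number of steps with $V_t(s_t)-V^{\pi_t}(s_t)>\epsilon$ is $O\big(\frac{H'}\epsilon(\Phi+hSAJ+hH'\iota)\big)$.*

**Lemma 9.** *Let $Z=C_1SAh^2H^3\iota$ for a large universal $C_1$, and let $\zeta=4\sqrt{SZ/N_0}$. On $E_1$:*

1. *inactive steps have $v_t\le\zeta/2$ and $\delta_t\le\zeta$;*
2. *$F(x)\le4Z/x^2$ for $x\ge\zeta$;*
3. *after $n$ visits to a state $s$, $V(s)-V^*(s)\le\max\{\zeta,2\sqrt{Z/n}\}$.*

Lemmas 8 and 9 remain valid if entries are lowered further at update times, provided they stay nonnegative.

**Lemma 10.** *If (6) holds, then for every $k$, $0<\nu\le\infty$ and $0<y\le h$,*

$$\sum_{\text{regular }t:\ n_t\le\nu}(G^{(k)}_t-G_t-y)_+\le3SAHh+\frac3{HB_k}\int_y^h\min\{SA\nu,F(x)\}\,dx.$$

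### 5.4 Putting Everything Together

*Proof of Theorem 2(a).* Make the assumptions of Section 5.2. From the end of the gate's phase to the end of the phase of $\mathsf y_j$, the state $\mathsf x_j$ can be entered only by a back move. There are at least $S/10$ rungs with $j>L/2$. By Lemmas 5–7, (3) and (4), the number of back moves is

$$\Omega\Big(\frac{SAhn_*}{RHB_*}\Big)=\Omega\Big(\frac{SAh^3H^2\iota}{\epsilon^2}\cdot\frac R{B_*}\Big)=\Omega\Big(\frac{SAh^5\Lambda\iota}{\epsilon^2}\Big).$$

The implied constant does not depend on $c_0$. For small $c_0$ this exceeds $T$, a contradiction. Hence $\mathcal N(\epsilon)\ge T$ with probability at least $0.99$. ∎

*Proof of Theorem 2(b).* Assume $E_1$. The standard parameters give $\zeta\le\eta/2$, so inactive steps contribute nothing to $\Phi$. Steps with $n_t\le H$ contribute at most $SAHh$.

For a regular step, Lemma 3(a) gives $|\mathcal I_t^k|\ge n_t/(6HB_k)$. Therefore, for every $k$,

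$$\phi_t\le2\sqrt{24H^3B_k\iota/n_t}+G^{(k)}_t-G_t.\tag{7}$$

Let $\nu_k=384H^3B_k\iota/\eta^2$. We apply (7) with $k=1$ when $n_t\le\nu_2$, and otherwise with the $k$ satisfying $\nu_k<n_t\le\nu_{k+1}$. The first term of (7) then exceeds $\eta/2$ only when $n_t\le\nu_1$. Its sum over those steps is $O(SAH^3\iota/\eta)$.

For the remaining terms, use Lemma 10 with $y=\eta/2$ and $\nu=\nu_{k+1}$. By Lemma 9, its integral is at most

$$\min\big\{4\sqrt{SA\nu_{k+1}Z},\ 8Z/\eta\big\}=O\big(SAhH^3\iota\min\{\sqrt{B_{k+1}},h\}/\eta\big).$$

Thus $\Phi=O(KSAH^3\Lambda\iota/\eta)$. Since $B_K\le H$, we also have $hSAJ=\tilde O(KSAh^3)$. Lemma 8 and $V_t\ge V^*$ finish the proof. ∎

*Proof of Theorem 2(c).* Suppose $\Lambda^{2^K-1}<h$. If $B_k\le\Lambda^{2^k-2}$, which holds for $k=1$, then $\min\{\sqrt{B_{k+1}},h\}\le\Lambda^{2^k-1}<h$. Hence $B_{k+1}\le\Lambda^{2^{k+1}-2}$. At $k=K$ this contradicts $B_{K+1}=\infty$. Substitution verifies the stated choice. ∎

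**Remark.** The lower bound also applies to the criterion of [7, 8], which evaluates the algorithm's actual future behavior. A run of back moves at a rung ends only when the back action is updated. So all but $SJ\lceil h\rceil$ back moves begin $\lceil h\rceil$ consecutive traversals of the loop, and these are determined by the history. Each traversal has action gap at least $g-(1-\gamma^2)qh^2$. The actual discounted loss is thus at least $(1-e^{-2})(2\epsilon-qh^2)>\epsilon$, which gives at least $T-SJ\lceil h\rceil$ mistakes.

# Appendices

## A Comparison with Previous Works

Entries are coefficients of $SA/\epsilon^2$, without logarithmic factors. The previous lower bound in every row is $h^3$ [8]. The last row is in the sense of Theorem 1.

| Update rule | Upper bound in [16] | This paper (upper and lower) |
|---|---|---|
| Hoeffding, one schedule | – | $h^6$ |
| UCB-MultiStage, $B\approx\sqrt h$ | $h^{5.5}$ | $h^{5.5}$ |
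| Hoeffding, best two schedules | $h^{5.5}$ | $h^{16/3}$ |
| Hoeffding, best $K$ schedules | – | $h^{5+1/(2^K-1)}$ |
| Variance-reduced, small $\epsilon$ | $h^3$ for $B\approx h^3$ | $h^4/B$ for $1\le B\le h$ |

## B Technical Lemmas

**Lemma 11.** *In (a) and (b), fix a pair and $m\ge2$ consecutive visit numbers, and let $l$ range over their times. The bounds are vacuous if these visits are never completed.*

*(a) Suppose $f_l$ is determined before $s_{l+1}$ is drawn and takes values in an interval of length $w$. Then $|\operatorname{avg}_l(f_l(s_{l+1})-P_lf_l)|\le w\sqrt{\iota/m}$, except with probability $2e^{-2\iota}$.*

*(b) Except with probability $4e^{-\iota}$, the sample mean of $V^*(s_{l+1})$ is within $\sigma\sqrt{2\iota/m}+h\iota/m$ of its expectation, and the sample standard deviation is within $h\sqrt{2\iota/(m-1)}$ of $\sigma$.*

*(c) If $X_i\in[0,w]$ is adapted, then $\sum_i\mathbb E[X_i\mid\mathcal F_{i-1}]\le2\sum_iX_i+2w\iota$, except with probability $e^{-\iota}$.*

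*Proof.* Part (a) is the Azuma–Hoeffding inequality. Part (b) combines Bernstein's inequality with [10, Theorem 10]. For (c), use $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$, and apply Ville's inequality to the resulting supermartingale. ∎

**Lemma 12.** *The function $u=4h^2-(h-V^*)^2$ takes values in $[3h^2,4h^2]$ and satisfies $u(s)\ge h+\sigma^2(s,a)+\gamma P_{s,a}u$ for all $s,a$.*

*Proof.* Put $w=h-V^*$ and $P=P_{s,a}$. From $V^*(s)\ge\gamma PV^*$ we get $w(s)-Pw\le1$, so $w(s)^2-(Pw)^2\le2h$. Hence

$$\sigma^2(s,a)=Pw^2-(Pw)^2\le\gamma Pw^2-w(s)^2+3h.$$

Now use $u(s)-\gamma Pu=4h-w(s)^2+\gamma Pw^2$. ∎

**Lemma 13.** *Consider a monotone algorithm with nonnegative entries. Fix a schedule $k$, a time $t_0\le\infty$ and a function $\psi\ge0$ on states. Suppose inactive steps $t\le t_0$ have $v_t\le\psi(s_t)$, and regular steps $t\le t_0$ have*

$$\delta_t-\psi(s_t)\le e_t+\gamma\operatorname{avg}_{l\in\mathcal I_t^k}(V_l-V^*-\psi)(s_{l+1}),\qquad e_t\ge0.$$

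*Then*

$$\sum_{t\le t_0}(v_t-\psi(s_t))_+\le\sum_{\text{active }t\le t_0}(\delta_t-\psi(s_t))_+\le2h\Big(\sum_{\text{regular }t\le t_0}e_t+2SAHh\Big).$$

*Proof.* The first inequality follows from $v_t\le\delta_t$. Denote the middle sum, which is finite, by $\Sigma$. Take positive parts in the hypothesis and sum over $t$. By Lemma 3(a), each $l$ receives total weight at most $\gamma(1+1/H)\le1-1/(2h)$. Replacing $V_l(s_{l+1})$ by $V_{l+1}(s_{l+1})$ costs at most $Sh$ in total. Steps with $n_t\le H$ contribute at most $SAHh$. Therefore

$$\Sigma\le\sum_te_t+SAHh+Sh+\Big(1-\frac1{2h}\Big)\Sigma.\qquad∎$$

We also use the following bound, obtained by comparison with an integral:

$$\sum_{n\ge1}\big(\sqrt{a/n}-w\big)_+\le2a/w\qquad(a,w>0).\tag{8}$$

## C Missing Proofs in Sections 4 and 5

### C.1 Proof of Lemma 3

We have $d_j/(2H)\le d_{j+1}-d_j\le d_j/H$. Summing gives $\sum_{i\le j}d_i\le3Hd_j$ and $d_j\le H+\frac1H\sum_{i<j}d_i$. Visit $n$ lies in the $j$-th block of $B_k$ equal stages exactly when $B_k\sum_{i<j}d_i<n\le B_k\sum_{i\le j}d_i$. This proves (a) and the first half of (b). If $b<1$, then $m>2H$, so $m\le2n/(HB_k)$. This proves the rest of (b) and the lower bound in (c).

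Consider the stage of schedule 1 containing visit $n(x)$. Its predecessor ends at a visit number at least $n(x)/2$ and has $b\ge x$. Part (b) now gives the upper bound in (c). Part (d) follows from (a) and the geometric growth of $d_j$. ∎

### C.2 Proof of Lemma 4

Draw the destinations in advance, giving the $i$-th listed state probability proportional to $\rho^i$. Choose $\rho$ small and then $\bar N$ large, so that the first property holds with probability at least $0.995$.

Consider a hub update before jump $\bar N+1$, while $D(\mathsf o)=0$. At most $\bar N$ of its samples in (5) are nonzero, so it proposes at most $\bar Nh/m-2H/\sqrt m$. The proposal can be positive only if $m<\bar N^2$ and the stage contains a jump. By Lemma 3(a), stages this short lie within the first $3HB_K\bar N^2$ uses of an action. The probability that any of them contains a jump is at most $3AHB_K\bar N^2q$. Choose $q$ to make this at most $0.005$. ∎

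### C.3 Proof of Lemma 5

Actions at the gate other than go have deficit at most $1/2$. After $n(\Delta)$ uses, go has deficit above $1/2$. So go is used $N\le n(\Delta)\le An_*/4$ times.

We claim that all rung states keep deficit zero during the gate's phase. As long as this holds, (5) shows that:

- exit actions keep deficit zero;
- an action at $\mathsf x_j$ has deficit at most $\kappa$, and first has positive deficit after exactly $n_*$ uses;
- a back action has positive deficit after at most $n_*$ uses, since $g\ge\kappa$.

An action of positive deficit is not chosen at a state of deficit zero. So each back action, and each action at $\mathsf x_j$, is used at most $n_*$ times. Each rung state therefore has at most $N+n_*<An_*$ visits. Some action at $\mathsf x_j$ has thus been used fewer than $n_*$ times, and the claim follows by induction.

The gate is visited more than $2AN_0$ times in its phase, so some action is chosen after $2N_0$ earlier uses. This action is frozen and is not go. It is chosen at every later visit, since no entry at the gate changes again. Its deficit exceeds $1/2-\Delta>0$, and hence so does the deficit of go. All samples of go have deficit zero, so one of its updates had $b<2\Delta$. Therefore $N\ge n(2\Delta)>An_*/192$.

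The counts of the actions at $\mathsf x_j$ sum to at least $N$, and each is at most $n_*$. Counts below $n_*/384$ contribute at most $An_*/384$. At least $A/384$ actions must account for the rest. ∎

### C.4 Proof of Lemma 6

When the phase of a rung state begins, that state has at most $An_*+T\le N_0/4$ visits, by Lemma 5 and (4). During the phase, some action there is chosen after $2N_0$ earlier uses. It is not back, because $T\le N_0$.

Consider this action's stage of schedule 1 that contains visit $N_0$. It has length at most $N_0/2$, so it lies within the phase. Its bonus is at most $\sqrt{12H^3\iota/N_0}\le\kappa/4$, since $N_0\ge200n_*$. The action is greedy after this update. Thus, by the end of the respective phases,

$$D(\mathsf y_j)\ge\gamma D(\mathsf x_{j-1})-\kappa/4,\qquad D(\mathsf x_j)\ge\gamma D(\mathsf y_j)+3\kappa/4,$$

where each right-hand side is evaluated at the start of the phase.

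As $\gamma^{2L}\ge1/2$, induction gives $D(\mathsf x_j)\ge\frac\kappa2\sum_{i<j}\gamma^{2i}\ge j\kappa/4$ after the phase of $\mathsf x_j$. For $j>L/2$ and $h\ge1000$, the phase of $\mathsf y_j$ therefore ends with

$$D(\mathsf y_j)\ge(\gamma(j-1)-1)\kappa/4\ge h\kappa/40.$$

Finally, (5) and monotonicity give, at all times and for every action $a$,

$$D(\mathsf y_j)\le D(\mathsf y_j,\text{back})\le g+D(\mathsf x_j)\le g+D(\mathsf x_j,a).\tag{9}$$

The lemma follows. ∎

### C.5 Proof of Lemma 7

Let $n_a$ be the count of the heavy action at the end of the gate's phase. Let $D^{(n)}$ be its deficit after $n$ uses. By (5), (9) and $\kappa\le g$, a stage of length $m$ ending at use $n$ proposes at most

$$2g-b+\frac1m\sum_{i=n-m}^{n-1}D^{(i)}.\tag{10}$$

This can raise the deficit only if $b<2g$. Suppose that such a stage belongs to schedule $k'$ and that $n_a<n\le2n_*$. Lemma 3 gives

$$4g^2>b^2\ge H^3B_{k'}\iota/n_*\ge B_{k'}\kappa^2/24.$$

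Thus $B_{k'}<96R^2$, so $B_{k'}\le B_*$. By Lemma 3(a), $m\ge m_*:=\lceil n_*/(1152HB_*)\rceil$. Since $D^{(i)}$ is nondecreasing, (10) implies

$$D^{(n)}\le\max\Big\{D^{(n-1)},\ 2g+\frac1{m_*}\sum_{i=n-m_*}^{n-1}D^{(i)}\Big\}\qquad(n_a<n\le2n_*).$$

Let $f(n)=5g+4g(n-n_a)/m_*$. For $n_a-m_*\le n\le n_a$ we have $D^{(n)}\le\kappa\le f(n)$. The average of $f$ over the $m_*$ integers before $n$ is at most $f(n)-2g$. By induction, $D^{(n)}\le f(n)$ up to $n=2n_*$.

By (3), $h\kappa/40-6g\ge h\kappa/60$. Reaching deficit $h\kappa/40-g$ therefore requires at least $\min\{n_*,hm_*/(240R)\}=\Omega(hn_*/(RHB_*))$ further uses. ∎

### C.6 Proof of Lemma 8

Let $U_t$ indicate that an update is triggered in steps $t,\dots,t+H'-1$. Put

$$X_t=hU_t+\sum_{i=0}^{H'-1}(\phi_{t+i}-\eta_{t+i})_+\in[0,h(H'+1)].$$

Let $\tau$ be the number of these steps up to and including the first update, or $H'$ if there is none. The table $Q_t$ governs these $\tau$ steps. The Bellman equation for $\pi_t$ and optional stopping give

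$$(V_t-V^{\pi_t})(s_t)=\mathbb E\Big[\sum_{i<\tau}\gamma^i\phi_{t+i}+\gamma^\tau(V_t-V^{\pi_t})(s_{t+\tau})\ \Big|\ \mathcal F_t\Big].$$

The last term is at most $hU_t+\epsilon/4$. Telescoping Lemma 12 gives $\mathbb E[\sum_i\gamma^i\eta_{t+i}\mid\mathcal F_t]\le\epsilon/4$. Hence every step counted in the lemma has $\mathbb E[X_t\mid\mathcal F_t]>\epsilon/2$.

On the other hand, $\sum_tX_t\le H'(\Phi+hSAJ)$. Apply Lemma 11(c) to each residue class of $t$ modulo $H'$, and add the results. ∎

### C.7 Proof of Lemma 9

On $E_1$, every regular step satisfies

$$\delta_t\le2\sqrt{24H^3\iota/n_t}+\gamma\operatorname{avg}_{l\in\mathcal I_t^1}(V_l-V^*)(s_{l+1}).$$

Apply Lemma 13 with $\psi\equiv x$ and $e_t=(2\sqrt{24H^3\iota/n_t}-x/h)_+$. By (8), if all inactive steps up to $t_0$ have $v_t\le x$, then

$$\sum_{t\le t_0}(v_t-x)_+\le\sum_{\text{active }t\le t_0}(\delta_t-x)_+\le Z/x.\tag{11}$$

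For $x>h$ this is trivial, since both sums vanish.

Order the states that receive $N_0$ visits by the time of their $N_0$-th visit. We claim that from this visit on, the $i$-th state has $V-V^*\le x_i:=\frac\zeta4(1+i/S)$. Suppose this holds for the first $i\ge0$ states, and let $t_0$ be the $N_0$-th visit to the next one. All inactive steps up to $t_0$ occur at the first $i$ states. Monotonicity and (11) give $N_0(v_{t_0}-x_i)\le4Z/\zeta$. As $N_0=16SZ/\zeta^2$, we obtain $v_{t_0}\le x_{i+1}$.

Consequently, inactive steps have $v_t\le\zeta/2$, and (11) holds with $t_0=\infty$ for every $x\ge\zeta/2$. Applying it at $x/2$ gives the bound on $F(x)$. After $n$ visits to a state, or $n\le N_0$ visits to a pair, monotonicity bounds the corresponding error by $x+Z/(nx)$. Taking $x=\max\{\zeta/2,\sqrt{Z/n}\}$ gives the remaining claims. ∎

### C.8 Proof of Lemma 10

Since $G_t\ge0$,

$$(G_t^{(k)}-G_t-y)_+\le\int_y^h\mathbb I[G_t\le x<G_t^{(k)}]\,dx.$$

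Fix a pair and a value of $x$. Along the pair's visits, $G_t$ is nonincreasing. Let $n_x$ be the number of its active visits with $G_t>x$. The indicator can equal one only after visit $n_x$, and only in the stage containing that visit or in the next stage. If it equals one at a step with $n_t\le\nu$, then $n_x<\nu$. By Lemma 3(a), there are at most $3(H+\min\{n_x,\nu\}/(HB_k))$ such steps.

Because $G_t\le\delta_t$, the numbers $n_x$ sum to at most $F(x)$ over all pairs. Sum over pairs and integrate. ∎

## D The Inertia Allowed by Near-Optimal Sample Complexity

### D.1 Proof of the Lower Bound in Theorem 1

We may assume $\mathcal C\le SAh^5$. Let $L=\lfloor h/8\rfloor$, and let $W>S/8$ be the largest power of two that is at most $S/4$. Set

$$I=\lceil\log_2(256h^{3/2})\rceil\le L,\qquad\Delta_i=\frac{2^{-i}\epsilon_0}h,\qquad m_i=\frac{WAh^2}{512\Delta_i^2}\qquad(0\le i\le I).$$

Give each rung $j\le L$ a number $g_j\in\{\Delta_1/8,\dots,\Delta_I/8\}$, using every value at least $\lfloor L/I\rfloor$ times. Then $hg_j/2\in[\epsilon_0/h^3,\epsilon_0]$ and $g_j>\zeta$.

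**The MDP.** Rewards equal $1/2$ unless stated otherwise. The initial state is the hub $\mathsf o$.

- At $\mathsf o$, go has reward $1/2-\Delta_1$ and leads to $\mathsf x_L$. Every other action jumps to $\mathsf y_j$ with probability $\rho_j$, for $1\le j\le L$, and otherwise stays.
- For $j\ge1$, every action at $\mathsf x_j$ leads to $\mathsf y_j$. At $\mathsf y_j$, back has reward $1/2-g_j$ and leads to $\mathsf x_j$. The other actions lead to $\mathsf x_{j-1}$.
- The state $\mathsf x_0$ is the root of a complete binary tree with $W$ leaves. One action leads to the left child, and the others to the right child.
- Every action at a leaf leads to $\oplus$ or $\ominus$ with equal probability. These states have rewards $1$ and $0$. Each is kept with probability $\gamma$ and otherwise leads to $\mathsf o$.

This uses at most $S$ states. For all $\rho_j$, the optimal value is $h/2$, except that it is $h/2\pm\frac1{2(1-\gamma^2)}$ at $\oplus$ and $\ominus$.

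**Lemma 14.** *Fix $i$. With probability at least $1-3\sqrt p$, at every time preceded by at most $m_i$ steps at leaves,*

$$Q_t(\mathsf o,\mathrm{go})>h/2-\Delta_1+\Delta_i,\qquad V_t(\mathsf y_j)>h/2+\Delta_i\quad\text{for all }j.$$

*Proof.* Let $\xi=4\Delta_i/h$. For a leaf-action pair $e$, let $\mathbb P_e$ refer to the MDP in which $e$ leads to $\oplus$ with probability $1/2+\xi$. The outcome of $e$ is reachable from the hub and from every rung within $2L+\log_2W+2<h/2$ steps. Also $V^*(\oplus)-V^*(\ominus)\ge h/2$. So the change raises $Q^*(\mathsf o,\mathrm{go})$ and every $V^*(\mathsf y_j)$ by more than $\xi h/4=\Delta_i$. By optimism, the failure event $E$ of the lemma has $\mathbb P_e(E)\le p$.

Let $E_e\subseteq E$ be the event that $e$ has been used at most $\bar n=\lfloor1/(16\xi^2)\rfloor$ times before the first failure. It depends on the outcomes of $e$ only through the first $\bar n$. The likelihood ratio $d\mathbb P/d\mathbb P_e$ of these outcomes has second moment $(1-4\xi^2)^{-\bar n}\le4/3$ under $\mathbb P_e$. Cauchy–Schwarz gives $\mathbb P(E_e)\le\sqrt{4p/3}$.

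Since $m_i=WA/(32\xi^2)$, at least half of the $WA$ events $E_e$ occur on $E$. Thus $\mathbb P(E)\le2\sqrt{4p/3}\le3\sqrt p$. ∎

**Choosing the jump probabilities.** Define $\tau_0$ as the first time at the hub when:

- the greedy action is frozen and is not go, if $\zeta>0$;
- $Q_t(\mathsf o,\mathrm{go})\le h/2$, if $\zeta=0$.

For $j\ge1$, let $\tau_j$ be the first time with $V_t(\mathsf y_j)\le h/2+g_j$. Let $M_j$ be the MDP with $\rho_1,\dots,\rho_j>0$ and all later jump probabilities zero.

On the reliability event, go and the back actions are taken only finitely often, because their gaps exceed $\zeta$. Almost surely, some other hub action is then taken infinitely often. If $\zeta>0$, it is eventually frozen and greedy. If $\zeta=0$, its estimate tends to $h/2$, which bounds the eventually constant estimate of go. Thus $\tau_0<\infty$ in $M_0$. In $M_j$ with $j\ge1$, the state $\mathsf y_j$ is visited infinitely often, so $\lim_tV_t(\mathsf y_j)\le h/2+\zeta$ and $\tau_j<\infty$.

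We can therefore choose the probabilities successively. Given $M_j$, take $T_j$ with $\mathbb P_{M_j}(\tau_j\le T_j)\ge1-2p$, and require $0<\rho_i\le p/(LT_j)$ for all $i>j$. Couple $M_j$ with $M_L$ until the first jump to a rung above $j$. In $M_L$, with probability at least $1-3p(L+1)$,

$$\text{for every }0\le j\le L,\ \ \tau_j\text{ is finite and no jump to a rung above }j\text{ precedes it.}\tag{12}$$

If $\zeta=0$, we also need $V_t(\mathsf o)>h/2$ for all $t$. Biasing a leaf action toward $\oplus$ by any $\xi>0$ makes $V^*(\mathsf o)>h/2$ in $M_L$. By optimism, the probability of a violation by any fixed time is at most $p$ in the biased MDP. Let $\xi\to0$, and then let the time grow. The same bound follows for $M_L$.

**Counting mistakes.** Consider the following events in $M_L$: reliability, (1), (12), Lemma 14 for all $i$, and the strict inequality above when $\zeta=0$. Their total failure probability is at most

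$$3p+3p(L+1)+3\sqrt p\,(I+1)<1/2.$$

Assume that they all hold. Then go is never used from $\tau_0$ on, and $Q_{\tau_0}(\mathsf o,\mathrm{go})\le h/2+\zeta$. For $\zeta>0$, this is because the frozen action stays greedy and is taken infinitely often.

Let $N$ be the number of uses of go. Exactly $N$ leaf steps precede $\tau_0$. If $N\le m_0$, Lemma 14 would give $Q_{\tau_0}(\mathsf o,\mathrm{go})>h/2+\Delta_1$, which is impossible. Each use of go is a $\Delta_2$-mistake, so (1) gives $N\le SAh^5/\Delta_2^2\le m_I$. Choose $i\ge1$ with $m_i/4<N\le m_i$.

Consider a rung $j$ with $g_j=g:=\Delta_i/8$. Lemma 14 gives $V_{\tau_0}(\mathsf y_j)>h/2+8g$, so $\tau_j>\tau_0$. Applying (2) to back at time $\tau_j$ gives

$$V_{\tau_j}(\mathsf x_j)\le h/2+2g/\gamma<h/2+3g.$$

Suppose an action at $\mathsf x_j$ is used $n$ times before $\tau_0$ and $n'$ times before $\tau_j$. In the notation of Definition 2, $z_1,\dots,z_n$ exceed $h/2+8\gamma g$, and by optimism all later terms are at least $h/2$. If $(1-\theta)n'\le n$, inertia would keep its estimate above $h/2+4\gamma g>h/2+3g$. Hence $n'-n\ge\theta n$.

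The state $\mathsf x_j$ has at least $N$ visits before $\tau_0$, so it has at least $\theta N$ visits between $\tau_0$ and $\tau_j$. By (12), each of these follows a back move. At a back move, the greedy policy loses $g/(1-\gamma^2)>\epsilon:=h\Delta_i/16$. Therefore

$$\mathcal C\ge\epsilon^2\Big\lfloor\frac LI\Big\rfloor\theta N\ge\frac{h^2\Delta_i^2}{256}\cdot\frac L{2I}\cdot\frac{\theta WAh^2}{2048\Delta_i^2}=\Omega\Big(\frac{\theta SAh^5}{\ln h}\Big).\qquad∎$$

### D.2 The Matching Algorithm

We use the reference-advantage update of [15, 16] with a simpler bonus. Run $\mathrm{MS}(1,B)$ with the standard parameters for accuracy $\epsilon_0/h^3$. With $Z$ and $\zeta$ from Lemma 9, put

$$\omega=(HB)^{-1/2},\qquad N_1=\lceil4Z/\omega^2\rceil,\qquad M=hHBSN_1.$$

Then $\zeta\le\epsilon_0/(32h^4)\le\omega$. The reference $V^{\rm ref}(s)$ starts at $h$, and is set permanently to $V(s)$ after the $N_1$-th visit to $s$.

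> **Algorithm 2: additional update.** When a stage of schedule 2 triggers an update at visit $n$, also set
> $$Q(s,a)\leftarrow\min\{Q(s,a),\ r(s,a)+\gamma(Y+b')_+\},$$
> where
> $$Y=\operatorname{avg}_{\rm stage}(V_l-V_l^{\rm ref})(s_{l+1})+\operatorname{avg}_{\rm all}V_l^{\rm ref}(s_{l+1}),\qquad b'=C_2\Big((\hat\sigma+1)\sqrt{\frac\iota n}+\frac Mn\Big).$$

Here "all" refers to the pair's $n$ visits, $\hat\sigma$ is the sample standard deviation of their reference values, and $C_2$ is a large universal constant. Running sums implement the algorithm in $O(SA)$ space.

**Lemma 15.** *With any nonnegative bonuses, Algorithms 1 and 2 and UCB-MultiStage-Advantage have inertia $1/(9HB_K)$, where $B_K=B$ in the last two cases.*

*Proof.* On a deterministic pair the reference values are nonincreasing, so $Y\ge\operatorname{avg}_{\rm stage}V_l(s')$. Thus every update at a visit $n'\le n$ proposes at least the average of $z_{n'-m+1},\dots,z_{n'}$. At least half of these terms have index at most $n'-\lfloor m/2\rfloor\le(1-\frac1{9HB_K})n$, by Lemma 3(a). All of them are at least $z_n$. ∎

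### D.3 Proof of the Upper Bound in Theorem 1

Let $\lambda_l(s)$ indicate that $s$ has fewer than $N_1$ visits before time $l$. On $E_1$, Lemma 9 gives

$$V_l\le V_l^{\rm ref}\le V^*+\omega+h\lambda_l.\tag{13}$$

The proof of that lemma did not use optimism. Note also that $\sum_l\lambda_l(s_{l+1})\le S(N_1+1)$.

Let $E_2$ be the event that $\sum_lP_l\lambda_l\le6SN_1$ and that the following bounds hold at each additional update, both over the stage and over all visits:

- Lemma 11(b);
- Lemma 11(a) for $u$, and for the truncations to $[0,\omega]$ of $V_l-V^*$ and $\xi_l:=V_l^{\rm ref}-V^*$.

By Lemma 11, $E_2$ fails with probability $O(SAJe^{-\iota})$. We assume $E_1\cap E_2$.

**Lemma 16.** *Inequality (6) holds. At every additional update, with $P=P_{s,a}$ and $\beta=(\sigma(s,a)+1)\sqrt{\iota/n}+M/n$, we have $b'=O(\beta)$ and*

$$|Y-\operatorname{avg}_{\rm stage}PV_l|\le b',\qquad|Y-PV^*-\operatorname{avg}_{\rm stage}(V_l-V^*)(s_{l+1})|\le b'.\tag{14}$$

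*Proof.* Suppose inductively that (6), and hence $V_l\ge V^*$, holds up to the current time $t$. Write

$$Y=\operatorname{avg}_{\rm all}V^*(s_{l+1})+\operatorname{avg}_{\rm stage}(V_l-V^*)(s_{l+1})+\big[\operatorname{avg}_{\rm all}\xi_l(s_{l+1})-\operatorname{avg}_{\rm stage}\xi_l(s_{l+1})\big].$$

The first average is $PV^*+O(\beta)$. By (13), both $V_l-V^*$ and $\xi_l$ differ from their truncations by at most $h\lambda_l$. So each remaining average differs from the average of its conditional means by

$$O\big(\omega\sqrt{\iota/m}+hSN_1/m\big)=O(\beta),$$

where we used $m\ge n/(3HB)$. Since $0\le\xi_l-\xi_t\le h\lambda_l$, both averages of $P\xi_l$ are within $O(hSN_1/m)$ of $P\xi_t$. The bracket is therefore $O(\beta)$, and so are both left-hand sides of (14).

The triangle inequality for sample standard deviations, (13) and Lemma 11(b) give $|\hat\sigma-\sigma|=O(\omega+h\sqrt{SN_1/n})$. It follows that $b'/C_2=\Theta(\beta)$, with universal constants. For large $C_2$, (14) holds. Its first inequality shows that the update preserves (6). ∎

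By Lemmas 3(d), 9 and 16, the algorithm is $(\zeta,p)$-reliable. By Lemma 15, it has inertia $\theta=1/(9HB)$. It remains to prove (1).

For a regular step, let $b'_t$ be the bonus of the pair's latest additional update, and let $\sigma_t=\sigma(s_t,a_t)$. That update occurred at a visit number at least $n_t/3$. By (8), for every $y>0$,

$$\sum_{\text{regular }t}\big(3b'_t-y(h+\sigma_t^2)\big)_+=O\big(SA(\iota/y+M\ln N_0)\big).\tag{15}$$

**A sharper bound on $F$.** For $\zeta\le x\le\omega$, take $\psi=xu/(6h^2)$, which has values in $[x/2,2x/3]$. Inactive steps have $v_t\le\psi(s_t)$ by Lemma 9. For regular steps, $E_2$ gives

$$\operatorname{avg}_{l\in\mathcal I_t^2}\psi(s_{l+1})\le P_t\psi+\omega\sqrt{\iota/m}\le P_t\psi+b'_t.$$

Combine this with Lemma 12 and the second inequality of (14). The hypothesis of Lemma 13 then holds for schedule 2 with

$$e_t=\Big(3b'_t-\frac x{6h^2}(h+\sigma_t^2)\Big)_+.$$

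Each step counted by $F(x)$ has $\delta_t-\psi(s_t)\ge x/3$. By (15),

$$F(x)=O\Big(\frac{SAh^3\iota}{x^2}+\frac{SAhM\ln N_0}x\Big).\tag{16}$$

For $x>\omega$, Lemma 9 gives $F(x)\le N_1/x$. So (16) holds for all $x\ge\zeta$.

**The sample complexity.** Let $\epsilon\in[\epsilon_0/h^3,\epsilon_0]$, so that $\zeta\le\eta/2$ and inactive steps do not contribute to $\Phi$. For regular steps, the first inequality of (14) gives

$$(\phi_t-\eta_t)_+\le(2b'_t-\eta_t/2)_++(G_t^{(2)}-G_t-\eta/2)_+.$$

Sum the first term using (15), and the second using Lemma 10 and (16). This yields

$$\Phi=\tilde O\Big(\frac{SAh^2\iota}\epsilon+\frac{SAh^3\iota}{B\epsilon}+SAM\Big).$$

For $B\le h$ we have $M=O(S^2Ah^{10}\iota)$. Lemma 8 now gives

$$\mathcal N(\epsilon)=\tilde O\Big(\frac{SAh^4\iota}{B\epsilon^2}+\frac{S^3A^2h^{11}\iota}\epsilon\Big).$$

The first term dominates when $\epsilon\le(S^2Ah^8)^{-1}$. Take a union bound over the $O(\ln h)$ values $2^i\epsilon_0/h^3$ in the window, and use the monotonicity of $\mathcal N$. The choice of $\iota$ makes the total failure probability at most $p$. Hence (1) holds with $\mathcal C=\tilde O(\theta SAh^5\ln(1/p))$. ∎
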